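# Max-Product Cannot Approximate Graph Cuts Without an Adaptive Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Tarlow, Givoni, Zemel and Frey (2011) showed that max-product belief propagation (MP) minimizes every binary submodular energy if its schedule and damping are chosen well. Their scheduler makes these choices by computing a maximum flow. This leaves open whether a schedule fixed in advance could do the same, at least approximately.

We show that it cannot. On an $n$-vertex grid, even one with two rows, every choice of schedule and damping that is independent of the potentials has approximation ratio $2^{\Omega(n)}$, however long it runs. A scheduler that learns $B$ bits about the potentials still has ratio $2^{\Omega(n/(B+1))-O(1)}$. Since $2n$ bits suffice for exact minimization, the information needed for any constant ratio is $\Theta(n)$ bits. For submodular energies with vector-valued labels, even full knowledge of the potentials is not enough.

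## 1 Introduction

MP can converge to a wrong answer on a binary submodular energy with four variables (Wainwright et al., 2005; Kulesza & Pereira, 2008). Tarlow et al. (2011) observed that such examples only refute particular ways of running MP. Their algorithm, Augmenting Paths Max-Product (APMP), passes messages along augmenting paths, damps them according to bottleneck capacities, and always finds a minimum cut.

The scheduler of APMP inspects the potentials before every augmentation. One would like to replace it by a rule that depends only on the graph, as the usual parallel, sweeping and tree-based schedules do. There is much room for such a rule. It could give every message its own time-varying damping, introduce the unary potentials arbitrarily slowly, and run for arbitrarily long.

We prove that all such rules fail on any graph that contains many cycles in series. We construct a single list of energies such that (a) every schedule, at every stopping time, is exponentially far from optimal on a constant fraction of the list, and (b) if the schedule keeps updating all messages, the errors become irreversible. We then determine, up to a constant factor, how much a scheduler on a grid must know about the potentials.

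The proof sets up a race between two ends of the graph. Whichever end the schedule serves first may hold a weak source. A chain of cycles counts that source exponentially many times, and so blocks the stronger evidence that arrives later from the other end. The difficulty is that damping can suppress this overcounting. We show that if it does so wherever the overcounting might occur, then it suppresses the true evidence even more.

The result has two consequences for APMP. First, its use of the potentials is necessary. To our knowledge, no earlier result excluded even an exact potential-independent schedule. Second, its guarantee does not extend to submodular energies on product lattices, although graph cuts solve the examples we give.

## 2 Background and Notation

**Energies:** Let $G$ be a simple graph with $n$ vertices, and let
$$E(x)=\sum_i\Theta_i(x_i)+\sum_{ij}\Theta_{ij}(x_i,x_j),\qquad x\in\{0,1\}^n .$$
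We use the canonical form of Tarlow et al. Each unary potential has minimum $0$, and its *field* is $h_i=\Theta_i(1)-\Theta_i(0)$. Each pairwise potential vanishes when $x_i=x_j$, and has *capacities* $c_{ij}=\Theta_{ij}(0,1)\ge0$ and $c_{ji}=\Theta_{ij}(1,0)\ge0$. Thus $E(x)$ is the capacity of the cut defined by $x$.

### 2.1 Max-Product and Schedules

We work with energies, and record a message as its value at label 1 minus its value at label 0. Write $u_i$ for the message from $\Theta_i$ to $x_i$, $v_{ij}$ for the message from $x_i$ to $\Theta_{ij}$, and $m_{ij}$ for the message from $\Theta_{ij}$ to $x_j$. The MP equations give each message a *target*:
$$\hat u_i=h_i,\qquad \hat v_{ij}=u_i+\sum_{l\in\mathcal N(i)\setminus j}m_{li},\qquad \hat m_{ij}=\min\{c_{ij},\max\{-c_{ji},v_{ij}\}\}.\tag{1}$$
We call the last operation *clipping*. Every target is a nondecreasing function of the messages.

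**Definition 1 (Schedule).** A schedule assigns a weight $\alpha_\mu(t)\in[0,1]$ to every message $\mu$ and every time $t=1,2,\dots$. Its run is
$$\mu(0)=0,\qquad \mu(t)=(1-\alpha_\mu(t))\,\mu(t-1)+\alpha_\mu(t)\,\hat\mu(t-1).\tag{2}$$
The schedule is *fair* if $\sum_t\alpha_\mu(t)=\infty$ for every $\mu$.

A schedule specifies both the order of updates and their damping. Weight $0$ skips a message, and weight $1$ updates it without damping. A finite schedule is padded with zeros. Unary messages may be damped and all messages start at zero, as in APMP. Section 6 treats other initializations.

**Decoding:** The belief at $i$ is $b_i=u_i+\sum_l m_{li}$. The decoded labeling $\hat x(t)$ has $\hat x_i(t)=0$ exactly when $b_i(t)\ge0$. Using $h_i$ in place of $u_i$ in the belief would change none of our results.

### 2.2 Necklaces

A *necklace* consists of vertex-disjoint cycles, called *beads*, with consecutive beads joined by paths, called *links*. The links are vertex-disjoint and meet the beads only at their ends. Each inner bead therefore has two distinct attachment vertices, which divide it into two *arms*.

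Let $\nu(G)$ be the largest number of beads in a necklace that is a subgraph of $G$. A $p\times q$ grid has $\nu\ge\lfloor p/2\rfloor\lfloor q/2\rfloor$. To see this, visit disjoint $2\times2$ blocks in snake order. Consecutive blocks are joined by two disjoint edges, so each link can avoid the previous one. In particular, $\nu\ge n/9$ whenever $p,q\ge2$.

## 3 The Hard Energies

Fix an integer $r\ge1$ and put
$$R=2^r,\quad k=3r+9,\quad K=2^{k+2}R,\quad H=8K=2^{14}R^4,\quad \eta=2\cdot4^{-k}.$$
These values satisfy $K^3\eta^2=1/2$.

Take a necklace in $G$ with $6k+2=18r+56$ beads. Of each of the two outer beads keep only the attachment vertex, and call it a *terminal*. What remains is a central link joining two *halves*.

Read from its terminal, each half consists of $3k$ pairs (link, bead). Group them into three consecutive *windows* of $k$ pairs. The first edge of a window is its *gate*. A *route* in a half chooses one arm of every bead, and so defines a path from the terminal to the central link.

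**The list $\mathcal F$:** Choose a half to be the *source half*, a window $w\in\{1,2,3\}$ in it, a route $\rho$ in it, and a route $\rho'$ in the other half. The list has one energy for each choice, defined as follows.

1. The terminal of the source half (the *source*) has field $H$. The other terminal (the *sink*) has field $-R$. All other fields are $0$.
2. An edge is *open* if it lies on $\rho$, on $\rho'$, on the central link, or anywhere in window $w$. Orient the open edges from source to sink, and call this direction *forward*.
3. The gate of window $w$ has forward capacity $1$. Every other open edge has forward capacity $H$. All remaining capacities in $G$ are $0$.

The open edges form a path, except in window $w$, where both arms of all $k$ beads are open. Let $z$ be the last vertex of that window.

```
              gate    k open beads
source ───────[1]───<>──<>─ ··· ─<>z────────────── sink
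  +H                                                −R
```

Cutting the gate costs $1$, and no labeling costs $0$, so $\min E=1$. A labeling with $x_z=0$ either gives the sink label 0 or cuts an edge of capacity $H$. Hence
$$b_z(t)\ge0\quad\Longrightarrow\quad E(\hat x(t))\ge R.\tag{3}$$
By clipping, forward $m$-messages are always nonnegative and backward $m$-messages are always nonpositive. The $m$-messages on edges that are not open are zero.

## 4 Race Analysis

Fix a schedule. In this section we show that if a half transmits its terminal's field at some strength, then one of its windows transmits the output of a gate much more strongly.

### 4.1 Damping as Random Delay

Let $P$ be a list of distinct messages and $g$ a function on $\{0,1,2,\dots\}$. We define $Pg$, the result of passing $g$ through $P$ without clipping. For the empty list, $Pg=g$. If $P$ is $P'$ followed by $\mu$, then $Pg(0)=0$ and
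$$Pg(t)=(1-\alpha_\mu(t))\,Pg(t-1)+\alpha_\mu(t)\,P'g(t-1).$$
This is linear in $g$.

For the analysis, let each message $\mu$ *fire* at time $t$ with probability $\alpha_\mu(t)$, independently over all $\mu$ and $t$. A list fires in an interval if its messages fire there in order, at strictly increasing times. Let $\tau_P(t)$ be the largest $s\in\{0,\dots,t\}$ such that $P$ fires in $(s,t]$. If there is none, put $\tau_P(t)=-\infty$. All functions are taken to be $0$ at $-\infty$.

**Lemma 1 (Random Delay).** *We have $Pg(t)=\mathbb E\,g(\tau_P(t))$. In particular, $P\mathbf 1(t)$ is the probability that $P$ fires in $(0,t]$.*

*Proof.* For the empty list, $\tau_P(t)=t$. Otherwise both sides vanish at $t=0$. If the last message $\mu$ fires at time $t$, then $\tau_P(t)=\tau_{P'}(t-1)$. If it does not, then $\tau_P(t)=\tau_P(t-1)$. Both variables are independent of the firings at time $t$, so the two sides obey the same recursion. ∎

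### 4.2 Some Window Is Strong

The list of a route $\rho$ starts with the unary message at the terminal. It continues with the $v$- and $m$-messages of each edge of the route, directed away from the terminal. Let $\sigma_\rho(t)$ be the probability that this list fires in $(0,t]$.

For each window $w$, let $U_w$ be the initial segment of the list that ends with the $v$-message on the gate. Let $W_w$ be the segment from the $m$-message on the gate to the last $m$-message in the window. Fix a time $T\ge1$ and define
$$F_w=U_w\mathbf 1,\qquad g_w=\min\{1,HF_w\},\qquad X_w=W_wg_w(T).$$
Thus $X_w$ is what the route delivers at the end of window $w$ when that window's gate has capacity 1. It depends only on the arms chosen in windows $1,\dots,w$.

**Lemma 2 (Three Windows).** *Every route satisfies*
$$\sigma_\rho(T)\le X_1X_2X_3+\frac{X_1+X_2+X_3}{H}.$$

*Proof.* Let $\tau_w=\tau_{W_w}(T)$, so that $X_w=\mathbb E\min\{1,HF_w(\tau_w)\}$ by Lemma 1. Let $A_w$ be the event $HF_w(\tau_w)\ge1$. Then $\Pr(A_w)\le X_w$. The lists $W_1,W_2,W_3$ are disjoint and the functions $F_w$ are deterministic, so the three events are independent. They all occur with probability at most $X_1X_2X_3$.

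If the route's list fires in $(0,T]$, then $U_w$ fires in $(0,\tau_w]$. Since $U_w$ and $W_w$ are disjoint, the latter event has probability $F_w(\tau_w)$ given $\tau_w$. So the probability that the route's list fires and $A_w$ fails is at most
$$\mathbb E\big[F_w(\tau_w)\,\mathbf 1_{A_w^c}\big]\le X_w/H .$$
Adding the four bounds proves the lemma. ∎

Now also fix $a\in[0,\eta]$. Call window $w$ *strong* for a route if $X_w\ge Ka$. Then
$$\sigma_\rho(T)\ge a\quad\Longrightarrow\quad\text{some window is strong for }\rho.\tag{4}$$
This is trivial for $a=0$. If $a>0$ and no window is strong, Lemma 2 gives $\sigma_\rho(T)\le K^3a^3+3a/8\le a/2+3a/8<a$.

Keep the arms of $\rho$ before window $w$ fixed. For each arm of the window's last bead, there are $2^{k-1}$ ways through the window that end with that arm. Call the pair $(w,\rho)$ *loaded* if, for each of the two arms, at least half of these ways make $w$ strong.

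**Lemma 3 (Loaded Windows).** *Suppose at most a $1/128$ fraction of the routes in a half have $\sigma_\rho(T)<a$. Then at least a $1/96$ fraction of the pairs $(w,\rho)$ in that half are loaded.*

*Proof.* Choose $\rho$ uniformly. Let $p_w$ be the probability that $(w,\rho)$ is loaded. Let $\pi_w$ be the probability that none of the windows $1,\dots,w$ is strong, with $\pi_0=1$.

Condition on the arms before window $w$. If the pair is not loaded, then $w$ fails to be strong with probability at least $1/4$. Hence $\pi_w\ge(\pi_{w-1}-p_w)/4$, which gives
$$\pi_3\ge\frac1{64}-\frac{p_1+p_2+p_3}{4}.$$
By (4), $\pi_3\le1/128$. Therefore $p_1+p_2+p_3\ge1/32$. ∎

## 5 Trap Analysis

We next show that a loaded window defeats a sink whose route is slow. Once the window's output exceeds $R$, it also stops the sink's messages from entering.

**Lemma 4 (Trap).** *Let $T\ge1$ and $a\in[0,\eta]$. Consider an energy in $\mathcal F$ for which $(w,\rho)$ is loaded and $\sigma_{\rho'}(T-1)\le a$. Then $b_z(T)\ge0$. If $a=\eta$, then $b_z(t)\ge5R/3$ for all $t\ge T$, whatever weights are used after time $T$.*

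*Proof.* Let $y_1,y_2$ be the forward $m$-messages into $z$ along its two arms. Let $\beta$ be the backward $m$-message into $z$ from the next link. Then $b_z=y_1+y_2+\beta$. Put $Y=Ra$.

**The sink's messages.** From the sink to $z$ the open edges form a path, along which backward messages lie in $[-R,0]$ and are never clipped. So $\beta=-R\cdot P\mathbf 1$ for a list $P$ that strictly extends the list of $\rho'$. Lemma 1 gives $P\mathbf 1(t)\le\sigma_{\rho'}(t-1)$ for $t\ge1$. Hence
$$\beta(t)\ge-R\ \text{ for all }t,\qquad \beta(t)\ge-Y\ \text{ for }t\le T.\tag{5}$$

**The run without the sink.** Let $\bar\mu(t)$ denote the messages under the same weights when the sink's field is replaced by $0$. These are nondecreasing in $t$. Indeed, each message starts at or below its target. A step then raises it at most to that target, which can only raise the other targets. In particular, all backward $m$-messages are zero in this run.

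The forward $v$-message on the gate is $HF_w$, so the forward $m$-message there has target $g_w$. Beyond the gate, forward messages in the window lie in $[0,2^k]$ and are never clipped. By linearity, $\bar y_1(T)$ is the sum of $X_w$ over the $2^{k-1}$ ways through the window that end with the first arm, and likewise for $\bar y_2(T)$. Since $(w,\rho)$ is loaded,
$$\bar y_1(t),\ \bar y_2(t)\ \ge\ 2^{k-2}Ka=4^kY\qquad\text{for }t\ge T.\tag{6}$$

**Comparing the runs.** Number the links and beads of the window $1,\dots,k$ in the forward direction, so that link $i$ precedes bead $i$. Put
$$Y_i=2^{k-i}Y,\qquad D_0=0,\qquad D_i=2(D_{i-1}+Y_i).$$
Then $D_k/2=(4^k-1)Y/3$. We claim that the following hold for all $t\le T$, and for all $t$ if $a=\eta$.

- (i) Backward messages on bead $i$ are at least $-Y_i$. For $1\le i<k$, so are those on link $i+1$.
- (ii) Forward messages satisfy $\mu\ge\bar\mu-D_{i-1}$ on link $i$, and $\mu\ge\bar\mu-D_i/2$ on bead $i$.

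At any time $t\ge T$ at which (ii) holds, (6) gives
$$y_1(t),\ y_2(t)\ \ge\ \tfrac23\,4^kY.\tag{7}$$
For $a=\eta$ the right side equals $4R/3$.

The claim holds at $t=0$. Suppose it holds at time $t-1$. Update (2) is a convex combination with the same weights in both runs, so it suffices to verify the bounds for the targets at time $t-1$. Clipping preserves (i), because it maps $v$ to at least $\min\{v,0\}$. It preserves (ii), because it is nondecreasing and 1-Lipschitz. The forward $v$-message on the gate is the same in both runs, and a vertex with two open edges only copies messages. There remain three cases, at the vertices with three open edges.

*Case 1: backward messages leaving $z$.* Each target is $\beta+y_1$ or $\beta+y_2$. If $t-1\le T$, it is at least $-Y=-Y_k$ by (5). Otherwise $a=\eta$, and by (5) and (7) it is at least
$$-R+4R/3>0.\tag{8}$$

*Case 2: other backward messages.* The target entering link $i+1$ from bead $i+1$ is the sum of two backward messages, so it is at least $-2Y_{i+1}=-Y_i$. The target entering an arm of bead $i<k$ is a backward message from link $i+1$ plus a nonnegative forward message. It is at least $-Y_i$.

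*Case 3: forward messages.* The target entering an arm of bead $i$ is the forward message from link $i$ plus the backward message from the other arm. It falls below its value in the run without the sink by at most $D_{i-1}+Y_i=D_i/2$. The target entering link $i+1$ is the sum of two forward messages from bead $i$, so it falls short by at most $D_i$.

This proves the claim. By (5) and (7), $b_z(T)\ge\frac43 4^kY-Y\ge0$. If $a=\eta$, then $b_z(t)\ge 8R/3-R$ for all $t\ge T$. ∎

Combining the race and the trap gives the main lower bound.

**Theorem 1 (Every Fixed Schedule Fails).** *Let $r\ge1$, $R=2^r$ and $\nu(G)\ge18r+56$. The energies in $\mathcal F$ have minimum $1$ and entries in $\{0,1,R,2^{14}R^4\}$, and the following hold for every schedule.*

*(a) For every $T\ge1$, at least a $2^{-15}$ fraction of $\mathcal F$ has $E(\hat x(T))\ge R$.*

*(b) If the schedule is fair, there is a time $t^*$ at which at least a $2^{-15}$ fraction of $\mathcal F$ is trapped: $b_z(t)>0$ and $E(\hat x(t))\ge R$ for all $t\ge t^*$, even if the later weights are chosen with full knowledge of the energy.*

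*Proof.* In each half, sort the $2^{3k}$ numbers $\sigma_\rho(t)$ in increasing order and take the one in position $2^{3k}/128$. Let $Q(t)$ be the larger of the two values. Then $Q$ is nondecreasing and $Q(0)=0$. Let $t^*$ be the first time with $Q(t^*)\ge\eta$, or $\infty$ if there is none. Put
$$T_0=\min\{T,t^*\},\qquad a=\min\{\eta,Q(T_0)\}.$$
Then $Q(T_0-1)\le a\le Q(T_0)$.

Take as source half one that attains $Q(T_0)$. At most a $1/128$ fraction of its routes have $\sigma_\rho(T_0)<a$. By Lemma 3, at least a $1/96$ fraction of its pairs $(w,\rho)$ are loaded for $T_0$ and $a$. In the other half, at least a $1/128$ fraction of the routes have $\sigma_{\rho'}(T_0-1)\le a$. So Lemma 4 applies at time $T_0$ to a fraction of $\mathcal F$ of at least
$$\frac12\cdot\frac1{96}\cdot\frac1{128}>2^{-15}.$$
Either $T_0=T$ or $a=\eta$. In both cases $b_z(T)\ge0$, and (3) gives (a).

If the schedule is fair, every message almost surely fires infinitely often, by the second Borel–Cantelli lemma. Thus $\sigma_\rho(t)\to1$ for every route, and $t^*$ is finite. Taking $T=t^*$ gives $a=\eta$, and Lemma 4 gives (b). ∎

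For example, no schedule is exact for all energies on the $2\times148$ grid. On the $2\times N$ grid, every schedule has approximation ratio at least $2^{N/36-O(1)}$. Since $\mathcal F$ does not depend on the schedule, averaging extends the bound to random schedules.

## 6 Limits on Stronger Schedulers

**Partial knowledge:** Say that a scheduler *uses $B$ bits* on $G$ if it produces at most $2^B$ different schedules as the energy varies. This covers any deterministic scheduler that asks at most $B$ yes-or-no questions about the potentials or the current messages. The questions may be adaptive and arbitrarily hard to compute.

**Theorem 2 (Information Versus Accuracy).** *Let $B\ge0$ and $r\ge1$ be integers with $\nu(G)\ge2^{18}(B+1)(18r+56)$. For any $2^B$ schedules, there is one energy on $G$ with $\min E>0$ on which each of them has*
$$E(\hat x(t))\ge2^{r-16}\min E$$
*for infinitely many $t$. For the fair ones, this holds for all large $t$.*

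*Proof.* Divide a necklace into $M=2^{18}(B+1)$ disjoint copies of the construction. Draw an energy uniformly and independently from each copy's list, and add them. Then $\min E=M$. Under a fixed schedule the copies do not interact.

At any time $T\ge1$, the number of copies with decoded energy at least $R$ is a sum of independent indicators. By Theorem 1(a), its mean $\lambda$ is at least $2^{-15}M=8(B+1)$. By the Chernoff bound, such a sum is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So the ratio at time $T$ is below $2^{r-16}$ with probability at most $e^{-(B+1)}$.

The events "the ratio is below $2^{r-16}$ at all times from $T$ on" increase with $T$, so their union obeys the same bound. For a fair schedule, count trapped copies instead. The same bound then holds for the event that the ratio is below $2^{r-16}$ infinitely often. Since $2^Be^{-(B+1)}<1$, some energy defeats all the schedules. ∎

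The linear dependence on $n$ cannot be improved.

**Proposition 1.** *Every graph has a set of at most $4^n$ fair schedules such that, for each binary submodular energy, one of them decodes a minimizer at all times $t\ge4n+2$.*

The proof, in the supplementary material, adapts the flow argument behind APMP. Together with Theorem 2 and $\nu\ge n/9$, it gives the following.

**Corollary 1.** *Fix $C\ge1$. On $n$-vertex grids with both sides at least 2, the number of bits a scheduler needs so that MP eventually stays within a factor $C$ of the optimum is $\Theta(n)$.*

**Other initializations:** The trap does not depend on exact zeros in the potentials or in the initial messages.

**Proposition 2.** *There is an $\varepsilon>0$, depending only on $G$, with the following property. The runs trapped in the proof of Theorem 1(b) keep $b_z(t)>0$ for all $t\ge t^*$ if every field, capacity and initial message is changed by at most $\varepsilon$, with capacities remaining nonnegative.*

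The proof is in the supplementary material. It follows that all capacities can be made positive. Moreover, (1) and (2) are positively homogeneous, so scaling up the energies is equivalent to scaling down the initial messages. Hence the ratio $R$ of Theorem 1(b) holds for every initialization that is independent of the potentials.

**Non-binary labels:** Tarlow et al. ask how far their approach extends beyond binary variables. Consider labels in $\{0,1\}^D$, ordered coordinatewise. As in APMP, each update of a message uses one scalar damping weight. We decode the least minimizer of each belief.

**Corollary 2.** *For every $C$ there is a pairwise energy on a two-row grid, with labels in some $\{0,1\}^D$ and positive minimum, such that:*

- *every potential is submodular, and the pairwise potentials are nonnegative and vanish on equal labels;*
- *the energy is minimized by $D$ graph cuts;*
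- *every run of MP from zero messages, with any adaptive schedule and damping, has $E(\hat x(t))\ge C\min E$ at every time $t\ge1$.*

*Proof.* Choose $r\ge1$ with $2^{r-15}\ge C$, and write $\mathcal F=(E_1,\dots,E_D)$. Let $E(x)=\sum_dE_d(x^d)$, where $x^d$ consists of the $d$-th coordinates of the labels. The first two properties are immediate, and $\min E=D$.

Sums, minimizations and convex combinations of separable functions act coordinate by coordinate. So a run on $E$ consists of runs on $E_1,\dots,E_D$ that share their weights. However those weights were chosen, they form a schedule. Theorem 1(a) gives $E(\hat x(t))\ge2^{-15}DR\ge CD$. ∎

## 7 Related Work

The closest work is Tarlow et al. (2011), whose family of algorithms we study. Wainwright et al. (2005) and Kulesza and Pereira (2008) exhibit wrong fixed points on submodular energies, and Sanghavi et al. (2009) do so for independent sets with a tight linear relaxation. Holldack (2018) proves lower bounds on the number of iterations of standard MP for matching. These results concern particular fixed points or a particular schedule, whereas Theorem 1 covers all schedules and dampings at once.

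The non-adaptive model, and the device of hiding a random path from the schedule, parallel Eppstein's (2023) lower bounds for shortest-path relaxation. Atalig et al. (2024) extend those bounds to algorithms that make restricted queries. For shortest paths, a fixed order of updates only costs polynomial time. For MP it costs correctness, because an early update can do permanent harm.

That cycles cause evidence to be counted repeatedly is classical (Weiss, 2000). Zivan et al. (2020) study damping on graphs with several cycles by unrolling the computation, and Lemma 1 is an elementary probabilistic form of such unrolling. Koehler (2019) uses the monotonicity of ferromagnetic updates to prove global convergence of sum-product when all fields have the same sign. Our energies have only two nonzero fields, of opposite signs.

Vinyals et al. (2010) give multiplicative guarantees for MP fixed points. These concern a reward that is maximized, and do not bound the ratio of cut values. Kolmogorov and Wainwright (2005) show that tree-reweighted fixed points with weak tree agreement solve binary submodular problems. Theorem 1 shows that no fixed pattern of damping can substitute for that reweighting.

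## 8 Conclusions

MP can compute minimum cuts, but only if its scheduler supplies a linear amount of information about the instance. On a grid, approximation within any constant factor needs as many bits as exact minimization, up to a constant factor. With no information, the approximation ratio is exponential. We have not optimized the constants.

Our energies use asymmetric capacities, which the canonical form allows and APMP handles. The proof needs the asymmetry to keep messages from circulating around a bead, so it does not settle the case $c_{ij}=c_{ji}$. It also does not settle the case of a scheduler that knows all pairwise potentials but none of the fields. Finally, rules that consult the messages indefinitely, such as residual belief propagation (Elidan et al., 2006), are covered by Corollary 2 but not by Theorem 2.

## A Supplementary Material

**Proof of Proposition 1.** A *round* on a set of edges updates their $v$-messages and then their $m$-messages, without damping. For vertex sets $S$ and $Z$, consider the following schedule.

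1. Update $u_i$ for $i\in Z$. Run $n$ rounds on the edges that do not cross between $S$ and its complement $\bar S$.
2. Repeat forever: run a round on all edges. Update every $u_i$ once before these rounds begin, and at every step thereafter.

There are at most $4^n$ such schedules, and all are fair.

Given an energy, take a maximum flow without directed cycles. Write $f_{ij}=-f_{ji}\in[-c_{ji},c_{ij}]$ for the net flow, and put $e_i=h_i-\sum_jf_{ij}$. Call $(i,j)$ *residual* if $f_{ij}<c_{ij}$. Let $\bar S$ be the set of vertices with a residual path, possibly of length zero, to a vertex with $e_i<0$.

By the max-flow min-cut theorem (Ford & Fulkerson, 1956), the labeling that is 0 exactly on $S$ is optimal. Moreover, $e_i\ge0$ on $S$, $e_i\le0$ on $\bar S$, and $f_{ij}=c_{ij}$ for $i\in S$, $j\in\bar S$. Take
$$Z=\{i\in S:h_i>0\}\cup\{i\in\bar S:h_i<0\}.$$
We claim that from the end of stage 1 on, for every neighbor $l$ of $i$,
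$$m_{li}\ge f_{li}\ \text{ if } i\in S,\qquad m_{li}\le f_{li}\ \text{ if } i\in\bar S.\tag{9}$$
On crossing edges, clipping alone guarantees this.

During stage 1, all messages inside $S$ are nonnegative, so only edges with $f_{ij}>0$ need attention there. Since $e_i\ge0$,
$$f_{ij}\le\max\{h_i,0\}+\sum_{l:\,f_{li}>0}f_{li}.$$
Every $l$ in the sum lies in $S$ and differs from $j$. Induction on the length of the longest positive-flow path ending in $(i,j)$ now gives $m_{ij}\ge f_{ij}$ from that round on. This length is less than $n$. Exchanging the two labels gives the claim on $\bar S$.

In stage 2 we have $u_i=h_i$, and so
$$\hat v_{ij}-f_{ij}=e_i+\sum_{l\ne j}(m_{li}-f_{li}),\qquad b_i=e_i+\sum_l(m_{li}-f_{li}).$$
Since $f_{ij}$ lies in the clipping range, the first identity preserves (9). The second then gives $b_i\ge0$ on $S$.

For $i\in\bar S$, take a shortest residual path $i=i_d,\dots,i_0$ with $e_{i_0}<0$. Its vertices lie in $\bar S$, and each $f_{i_si_{s+1}}$ is strictly above the lower end of its clipping range. By the first identity and induction on $s$, we have $m_{i_si_{s+1}}<f_{i_si_{s+1}}$ from round $s+1$ of stage 2 on. Hence $b_i<0$ from round $d<n$ on. At most $4n+2$ steps have been used by then. ∎

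**Proof of Proposition 2.** Here $O(\varepsilon)$ hides a constant that depends only on $G$. We repeat the proof of Lemma 4 with $a=\eta$, comparing the perturbed run with the *unperturbed* run without the sink.

In the perturbed run, unary messages away from the terminals have absolute value at most $\varepsilon$. So do $m$-messages on edges that are not open. Forward $m$-messages are at least $-\varepsilon$.

Along the paths from the source through the gate and from the sink to $z$, each target is therefore within $O(\varepsilon)$ of its original 1-Lipschitz function of the preceding message. A convex combination does not increase an error bound. By induction along these paths, their messages stay within $O(\varepsilon)$ of their unperturbed values at all times. In particular, (5) holds up to $O(\varepsilon)$.

Apart from the use of (8), bounds (i) and (ii) are derived from one another in a fixed acyclic order: backward from $z$, then forward from the gate. Each derivation now loses $O(\varepsilon)$, so we relax the bounds by $O(\varepsilon)$ in that order. Inequality (8) becomes $R/3-O(\varepsilon)>0$, which holds for small $\varepsilon$. The induction over time therefore goes through with the relaxed bounds, and gives $b_z(t)\ge5R/3-O(\varepsilon)>0$ for all $t\ge t^*$. ∎
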